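\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}_\alpha}
\newcommand{\cH}{\mathcal{H}_\alpha}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
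\DeclareMathOperator{\dv}{div}

\title{Global Approximate Boundary Regional Controllability\\
of a Class of Superlinear Caputo Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider semilinear diffusion systems with a Caputo derivative of order
$\alpha\in(0,1]$, smooth elliptic coefficients, and Neumann conditions on a
bounded connected Lipschitz domain. The control is a bounded function of space
and time, supported in an arbitrary nonempty open set. The nonlinearity is
locally Lipschitz and belongs to a class, defined by a structure condition and
an integral condition, that contains
$cy\log^\beta(2+|y|)+O(|y|\log^{3/2}|y|)$ for $c\in\R$ and $0\le\beta\le2$.
We prove that the system is approximately boundary regionally controllable in
any time, from any continuous $H^1$ initial state, with no smallness
assumption. In fact, the trace of the state can follow a prescribed compatible
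profile on the whole boundary and the whole time interval, with any accuracy,
while satisfying finitely many linear constraints exactly. For regular
absorption terms and interior actuators, approximate boundary regional
controllability holds if and only if the Keller--Osserman integral diverges.
\end{abstract}

\noindent\textbf{Keywords:} Caputo derivative, Semilinear systems, Regional
controllability, Carleman estimates, Keller--Osserman condition.

\noindent\textbf{MSC:} 35R11, 93B05, 93C10, 93C20.

%======================================================================
\section{Introduction}
\label{sec1}

Diffusion equations with a fractional time derivative describe transport in
media that trap particles for long periods \cite{KST}. Their memory has strong
consequences for control. The linear equation is approximately controllable
from any open set \cite{FY}, but it cannot be brought to rest \cite{LZ}, and
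bounded localized controls cannot in general make its state vanish even at a
single instant \cite{CEM}.

In many applications the state matters only in a subregion of the domain, or on
a part of its boundary. This leads to regional and boundary regional
controllability, which were studied in \cite{ZEB} for linear parabolic systems
and in \cite{GCK} for linear time-fractional ones.

Less is known for semilinear fractional systems. Abstract theorems on
approximate controllability typically require a bounded nonlinear term
\cite{MZ,SRM}. The work closest to ours is that of Tajani, El Alaoui and Torres
\cite{TET}; see \cite{TET2} for Riemann--Liouville systems. To act on a part
$\varGamma$ of the boundary, they control an interior region $\omega_c$ with
$\varGamma\subseteq\partial\omega_c$. Their main theorem states that, from the
zero initial state, one can reach every \emph{sufficiently small} element of
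the space $\operatorname{Im}H^\alpha_{\omega_c}$ of states that the linear
system reaches in $\omega_c$. It assumes that the linear system is
approximately $\omega_c$-controllable, that the nonlinearity and its local
Lipschitz constant vanish at the origin, and that the Duhamel kernel $\cE$
satisfies
\begin{equation}
\label{range}
\|\chi_{\omega_c}\cE(\cdot)\|_{\mathcal L(H^1(\Omega),\,
\operatorname{Im}H^\alpha_{\omega_c})}\in L^s(0,T)
\end{equation}
for a suitable $s\ge1$, where $\chi_{\omega_c}$ is the restriction to
$\omega_c$. For diffusion equations, \eqref{range} can hold only if the closure
of the actuator covers $\omega_c$ (Remark~\ref{rem:range}).

Our aim is a global theorem, valid for an arbitrary actuator, for the system
\begin{equation}
\label{sys}
\left\{\begin{array}{ll}
{}^CD^\alpha_{0^+}y+\cA y=f(x,t,y)+\one_D\,u(x,t)&\text{in }Q=\Omega\times(0,T),\\[1mm]
\partial y/\partial\nu_{\cA}=0&\text{on }\partial\Omega\times(0,T),\\[1mm]
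y(\cdot,0)=y_0&\text{in }\Omega .
\end{array}\right.
\end{equation}
The following assumptions hold throughout. We take $\alpha\in(0,1]$ and $T>0$,
and $\Omega\subset\R^n$, $n\ge1$, is a bounded connected Lipschitz domain. The
operator is $\cA=-\dv(a(x)\nabla\,\cdot)$, where $a$ is real, symmetric and
uniformly elliptic on $\R^n$, and is bounded together with all its derivatives.
The actuator $D\subseteq\Omega$ is open and nonempty, the control $u$ lies in
$\cU=L^\infty(D\times(0,T))$, and $y_0\in C(\overline\Omega)\cap H^1(\Omega)$.

The main result is Theorem~\ref{thm:main}. Its hypotheses $(H_1)$ and $(H_2)$
concern only $f$. They hold, for instance, when $f$ is locally Lipschitz in
$r$, uniformly in $(x,t)$, and
\begin{equation}
\label{model}
\big|f(x,t,r)-c\,r\log^\beta(2+|r|)\big|\le C(1+|r|)\log^{3/2}(2+|r|),
\qquad c\in\R,\quad 0\le\beta\le2 .
\end{equation}
The theorem provides a control for which the solution exists on $[0,T]$, has a
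trace that approximates a given compatible profile on all of
$\partial\Omega\times[0,T]$, and satisfies finitely many linear constraints
exactly. Compared with \cite{TET}, the initial state and the target have
arbitrary size, the target need not be reachable by the linear system, and
neither \eqref{range} nor linear controllability is assumed. For regular
absorption terms and $D\Subset\Omega$, our growth condition is also necessary
(Corollary~\ref{cor:iff}).

We do not contain the abstract statement of \cite{TET}. We treat second order
operators, pointwise nonlinearities and controls that depend on $x$, and our
conclusion is approximate apart from the finitely many constraints. Exact
conclusions without smallness are given in Remark~\ref{rem:exact}, for smooth
domains and actuators that cover a neighbourhood of the region.

To our knowledge, for $\alpha<1$ the result is new even for globally Lipschitz
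$f$ and for the trace at the final time alone. For $\alpha=1$, approximate
controllability of the final state is due to Fabre, Puel and Zuazua \cite{FPZ}
in the Lipschitz case, and to Fern\'andez-Cara and Zuazua \cite{FCZ} for growth
$o(|r|\log^{3/2}|r|)$ when a global trajectory exists. Boundary observations
are considered in \cite{DHR}, additional exact constraints in \cite{Zua}, and
tracking for one-dimensional parabolic equations in \cite{ABM}. Two recent
preprints \cite{P1,P2} pass the exponent $3/2$ for the null controllability of
the heat equation, and \cite{P2} reaches the exponent $2$ for logarithmic model
nonlinearities. These superlinear results rest on linear null controllability,
which is not available for $\alpha<1$.

Our proof first produces the desired trace with a source that is compactly
supported in $\Omega$, and then moves this source into $D$. For the second step
we solve the equation in a weighted $L^2$ space, as in H\"ormander's approach
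to Runge approximation \cite{Hor}, with weights built on the function of
Fursikov and Imanuvilov \cite{FI}. Local Carleman estimates for time-fractional
operators were obtained by Lin and Nakamura \cite{LN}; the one needed here is
proved directly. We place a smooth approximation of $f(y)/y$ inside the linear
operator. A cancellation of the same kind is used for the heat equation in
\cite{P2}.

Section~\ref{sec2} collects definitions and linear estimates.
Section~\ref{sec3} contains the controllability results
(Theorems~\ref{thm:regional} and \ref{thm:main}). Section~\ref{sec4} treats the
optimality of the growth condition and gives examples, and Section~\ref{sec5}
closes with open questions.

%======================================================================
\section{Preliminaries}
\label{sec2}

All functions are real valued. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L^2$ in space and time, $\nabla$ is the
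gradient in $x$, and $f(y)$ stands for $f(x,t,y(x,t))$. We use the spaces
\begin{gather*}
Y=C(\overline\Omega)\cap H^1(\Omega),\qquad \cY=C([0,T];Y),\qquad
\cY_0=\{y\in\cY:\ y(0)=0\},\\
\cZ=C\big([0,T];\,C(\partial\Omega)\cap H^{1/2}(\partial\Omega)\big),
\end{gather*}
where intersections carry the sum of the norms. The trace operator
$\gamma_0:Y\to C(\partial\Omega)\cap H^{1/2}(\partial\Omega)$ has a bounded
right inverse. Indeed, the usual extension, which flattens the boundary locally
and mollifies at a scale equal to the distance to it, is bounded for both
norms. We fix a finite $p>\max(n,2/\alpha)$.

\begin{definition}[See \cite{KST}]
For $0<\alpha<1$, the Caputo derivative is
${}^CD^\alpha_{0^+}v(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}v'(s)\,ds$.
For $\alpha=1$ it is $v'$.
\end{definition}

Let $A$ be the Neumann realization of $\cA$ in $L^2(\Omega)$, and let
$\cT(s)=e^{-sA}$. This semigroup is positive and compact, and it preserves
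constants. It maps $L^2(\Omega)$ into $C(\overline\Omega)$, is strongly
continuous on $C(\overline\Omega)$, and satisfies
$\|\cT(s)\|_{L^p\to L^\infty}\le C(1+s^{-n/(2p)})$; see \cite{Nit,Ouh}. With
the spectral theorem, it follows that $\cT$ is a bounded strongly continuous
semigroup on $Y$ and that
\begin{equation}
\label{smoothing}
\|\cT(s)\|_{L^p\to Y}\le C(1+s^{-1/2}).
\end{equation}
Let $\varphi_\alpha$ be the Wright probability density on $(0,\infty)$, or the
Dirac mass at $1$ if $\alpha=1$. All its moments of nonnegative order are
finite. Put
\[
\cH(t)=\int_0^\infty\varphi_\alpha(\theta)\cT(t^\alpha\theta)\,d\theta,\qquad
\cE(t)=\alpha t^{\alpha-1}\int_0^\infty\theta\varphi_\alpha(\theta)
\cT(t^\alpha\theta)\,d\theta,\qquad \cS h=\cE*h .
\]
The Laplace transforms of $\cH$ and $\cE$ are
$\lambda^{\alpha-1}(\lambda^\alpha+A)^{-1}$ and $(\lambda^\alpha+A)^{-1}$.

\begin{definition}[See \cite{Bor}]
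The mild solution with source $g\in L^p(Q)$ is a function $y=y[g]\in\cY$ such
that
\[
y=\cH(\cdot)y_0+\cS\big(f(y)+g\big).
\]
We say that $y[g]$ \emph{exists} if there is such a function on all of $[0,T]$.
The mild solution of \eqref{sys} is $y_u=y[\one_Du]$.
\end{definition}

Below, $\varGamma$ is a nonempty relatively open subset of $\partial\Omega$,
and $H^{1/2}(\varGamma)$ is the space of restrictions to $\varGamma$ of
elements of $H^{1/2}(\partial\Omega)$.

\begin{definition}[Cf.\ \cite{TET,ZEB}]
System \eqref{sys} is approximately $\cB$-controllable on $\varGamma$ if, for
every $z_d\in H^{1/2}(\varGamma)$ and every $\varepsilon>0$, there is
$u\in\cU$ such that $y_u$ exists and
$\|\gamma_0y_u(T)-z_d\|_{H^{1/2}(\varGamma)}\le\varepsilon$.
\end{definition}

We also work on the whole time axis. Let $\partial^\alpha$ be the Fourier
multiplier $(i\sigma)^\alpha$ in $t$, and put
\[
P=\partial^\alpha+\cA .
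\]
For $\alpha<1$ we have
$\partial^\alpha v(t)=c_\alpha\int_0^\infty(v(t)-v(t-s))s^{-1-\alpha}ds$, where
$c_\alpha=\alpha/\Gamma(1-\alpha)$. Hence, for bounded Lipschitz $\psi$,
\begin{equation}
\label{comm}
[\partial^\alpha,\psi]v(t)=c_\alpha\int_0^\infty
\big(\psi(t)-\psi(t-s)\big)\,v(t-s)\,\frac{ds}{s^{1+\alpha}} .
\end{equation}
The formula for the adjoint $\partial^{\alpha*}$ has $t+s$ in place of $t-s$.
We always estimate such terms by Young's inequality, using that
$\min(1,s)s^{-1-\alpha}$ is integrable. For $\alpha=1$ the commutators are
$\pm\psi'v$, and the same bounds are immediate.

The first hypothesis on the nonlinearity is the following.

\medskip\noindent
$(H_1)$ The function $f:Q\times\R\to\R$ is measurable, $f(\cdot,\cdot,0)$ is
bounded, and $f(x,t,\cdot)$ is Lipschitz on bounded sets, uniformly in $(x,t)$.

\begin{lemma}
\label{lem:mild}
The following properties hold.
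\begin{itemize}
\item[(i)] The operator $\cS$ is bounded from $L^p(Q)$ to $\cY_0$ and compact
on $L^2(Q)$. Moreover,
$\|\cS h(t)\|_\infty\le\frac1{\Gamma(\alpha)}
\int_0^t(t-s)^{\alpha-1}\|h(s)\|_\infty\,ds$.
\item[(ii)] If $v\in H^\alpha(\R;L^2(\Omega))\cap L^2(\R;D(A))$ vanishes for
$t<0$, then $v=\cS(Pv)$ in $Q$.
\item[(iii)] The space $\cS(L^\infty(Q))$ is dense in $\cY_0$.
\item[(iv)] Under $(H_1)$, mild solutions are unique. The set of $g$ for which
$y[g]$ exists is open in $L^p(Q)$, and $g\mapsto y[g]\in\cY$ is locally
Lipschitz on it.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{smoothing}, $\|\cE(t)\|_{L^p\to Y}\le Ct^{\alpha/2-1}$ on
$(0,T)$. This function belongs to $L^{p'}(0,T)$ because $p>2/\alpha$, which
gives the first claim. In $L^1(0,T;\mathcal L(L^2(\Omega)))$, the kernel $\cE$
is a limit of finite sums of continuous scalar kernels times finite rank
operators. This gives compactness. The inequality holds because $\cT$ is
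contractive on $L^\infty$ and
$\alpha\int\theta\varphi_\alpha\,d\theta=1/\Gamma(\alpha)$.

(ii) The Laplace transform of $Pv$ is $(\lambda^\alpha+A)$ applied to that
of $v$.

(iii) Let $c\in C_c^\infty(0,\infty)$ and $v_0\in\cT(s)Y$, $s>0$. Then $Av_0$
is bounded, so $c(t)v_0\in\cS(L^\infty(Q))$ by (ii). These functions span a
dense subspace of $\cY_0$.

(iv) If $f$ is globally Lipschitz, then (i), Picard iteration and the singular
Gronwall inequality \cite[Lemma 7.1.1]{Hen} show that $y[g]$ exists, is unique,
and is a Lipschitz function of $g\in L^p(Q)$. In general, truncate $f$ outside
a neighbourhood of the range of the solutions under consideration.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $\cO\subset\R^n$ be open, and let $w$ and $Pw$, taken in the sense of
distributions, belong to $L^2(\cO\times\R)$.
\begin{itemize}
\item[(i)] For $\zeta\in C_c^\infty(\cO)$, the norm of $\zeta w$ in
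$H^\alpha(\R;L^2)\cap L^2(\R;H^2)$ is at most $C_\zeta(\|w\|+\|Pw\|)$.
\item[(ii)] Write $Z_r=B_r(x_*)\times(-\infty,t_*)$. Suppose that $0<\rho\le1$,
$B_{2\rho}(x_*)\subseteq\cO$, $M\ge0$, and
$|Pw|\le\rho^{-2}\big(|w|+M\one_{(0,T)}(t)\big)$ in $Z_{2\rho}$. Then
\[
|w|+|\nabla w|\le C\rho^{-N}\big(\|w\|_{L^2(Z_{2\rho})}+M\big)
\quad\text{a.e. in }Z_{\rho/2},
\]
where $C$ and $N$ depend only on $n$, $a$, $\alpha$ and $T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\lambda\ge0$ we have
$|(i\sigma)^\alpha+\lambda+1|\ge c(|\sigma|^\alpha+\lambda+1)$. Apply the
Fourier transform in $t$ and the spectral theorem for $\cA$ on $\R^n$. It
follows that $(P+1)^{-1}$ maps $L^2(\R;H^{-1})$ boundedly to $L^2(\R;H^1)$, and
$L^2$ boundedly to $H^\alpha(\R;L^2)\cap L^2(\R;H^2)$. The same holds for the
adjoint, so $P+1$ is injective on $L^2$. Now
\begin{equation}
\label{cut}
(P+1)(\zeta w)=\zeta(P+1)w-2\dv(w\,a\nabla\zeta)+w\dv(a\nabla\zeta).
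\end{equation}
The first mapping property bounds $\nabla w$ in $L^2$, locally in $x$. The
right-hand side of \eqref{cut} is then in $L^2$, and the second property gives
the claim.

(ii) The operator $(P+1)^{-1}$ is convolution in time with a kernel $\cE^0$
supported in $t\ge0$. It is given by the formula for $\cE$, with $\cT(s)$
replaced by $e^{-s(\cA+1)}$ on $\R^n$. Thus the values of $\zeta w$ for $t<t_*$
depend only on the right-hand side of \eqref{cut} for $t<t_*$. The first
mapping property therefore gives
\[
\|\nabla w\|_{L^2(Z_\rho)}\le C\rho^{-2}\big(\|w\|_{L^2(Z_{2\rho})}+M\big).
\]
Fix an integer $l>\max(n,2/\alpha)$. For $0\le j\le l$, put
$1/p_j=1/2-j/(2l)$ and $\rho_j=\rho(1-j/(2l))$. The Gaussian bounds for the
heat kernel and its gradient \cite[Chapter 9]{Fri} give
\[
\|e^{-s(\cA+1)}\|_{L^{p_j}\to W^{1,p_{j+1}}}\le C\min(s^{-3/4},s^{-1}),
\quad\text{so}\quad
\|\cE^0(t)\|_{L^{p_j}\to W^{1,p_{j+1}}}\le C\min(t^{\alpha/4-1},t^{-1}).
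\]
The last function is in $L^r(0,\infty)$ for $1/r=1-1/(2l)$. Use \eqref{cut}
with a cutoff between $B_{\rho_{j+1}}$ and $B_{\rho_j}$, and apply Young's
inequality in time:
\[
\big\||w|+|\nabla w|\big\|_{L^{p_{j+1}}(Z_{\rho_{j+1}})}
\le C\rho^{-2}\Big(\big\||w|+|\nabla w|\big\|_{L^{p_j}(Z_{\rho_j})}+M\Big).
\]
After $l$ steps we reach $p_l=\infty$ and $\rho_l=\rho/2$.
\end{proof}

%======================================================================
\section{Global Regional $\cB$-Controllability}
\label{sec3}

The second hypothesis describes $f$ at infinity.

\medskip\noindent
$(H_2)$ There are a nondecreasing function $b:[1,\infty)\to(0,\infty)$, a
function $q\in C^1([1,\infty))$ and a constant $C_0$ such that
\[
b(2s)\le C_0\,b(s),\qquad |q'(s)|\le C_0\,b(s),\qquad
\int_1^\infty\frac{ds}{\sqrt{s\,b(s)}}=\infty,
\]
and
\[
\Big|\frac{f(x,t,r)}r-q(s)\Big|\le C_0\sqrt s\;b(s)
\qquad\text{whenever }s=\log|r|\ge1 .
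\]
No sign condition is imposed. The choice $b(s)=s$, $q(s)=cs^\beta$ gives
\eqref{model}. Both $(H_1)$ and $(H_2)$ are assumed in the constructions that
follow.

We may suppose that $b(s)\ge s$. Indeed, the integral diverges if and only if
$\sum_j(2^j/b(2^j))^{1/2}$ does. If $b(s)$ is replaced by $b(s)+s$, each term
$c_j$ of this series is replaced by at least $\min(1,c_j)/\sqrt2$, so the
series still diverges. We extend $q$ to a $C^1$ function on $\R$ that vanishes
on $(-\infty,0]$. Take a probability density $\varrho\in C_c^\infty(1,2)$ and
set
\[
m(s)=\Big(s\int_1^2b(s\theta)\varrho(\theta)\,d\theta\Big)^{1/2}.
\]
The integral is smooth, nondecreasing and comparable to $b$, and its $j$th
derivative is $O(b(s)s^{-j})$. Therefore
\begin{equation}
\label{gauge}
s^2\le s\,b\le m^2\le Cs\,b,\qquad \frac m{2s}\le m'\le\frac{Cm}s,\qquad
|m''|\le\frac{Cm}{s^2},\qquad\int_1^\infty\frac{ds}m=\infty .
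\end{equation}
By the doubling condition, $b$, $m$ and $q$ grow at most polynomially.

We now construct the weights. Fix the following data:
\begin{equation}
\label{data}
\begin{gathered}
\text{a connected open set }G\Subset\Omega\text{ with smooth boundary},\\
\text{open balls }B_0\Subset B\Subset G\cap D,\qquad
\text{a compact set }K\subset G,\qquad t_0\in(0,T).
\end{gathered}
\end{equation}
Put $\cO=G\setminus\overline{B_0}$. By the Fursikov--Imanuvilov lemma
(\cite{FI}; see also \cite[Lemma 2.68]{Cor}), there is
$\eta_0\in C^\infty(\overline G)$ with $\eta_0>0$ in $G$, $\eta_0=0$ on
$\partial G$, and $\nabla\eta_0\ne0$ on $\overline G\setminus B_0$. After
multiplication by a constant, $\eta_0\ge4$ on $K$. Let
$\vartheta\in C^\infty(\R)$ be nondecreasing, equal to $-\max\eta_0$ for
$t\le t_0/2$ and to $0$ for $t\ge t_0$. Define
\[
\eta(x,t)=\eta_0(x)+\vartheta(t).
\]
Thus $\eta\ge4$ on $K\times[t_0,\infty)$, while $\eta\le0$ if $x\in\partial G$
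or $t\le t_0/2$.

For parameters $\mu\ge1$ and $\tau\ge4$, let $\Phi$ solve
\[
\Phi'=\mu\,m(\Phi),\qquad\Phi(-\max\eta_0)=\tau .
\]
The solution exists on $[-\max\eta_0,\infty)$ because $\int^\infty ds/m=\infty$.
This is the only use of the divergence condition. By \eqref{gauge},
\begin{equation}
\label{Phi}
\Phi\ge\tau,\qquad\Phi'\ge\mu\Phi,\qquad
\frac{\Phi'^2}{2\Phi}\le\Phi''\le\frac{C\Phi'^2}\Phi,\qquad
|\Phi'''|\le\frac{C\Phi'^3}{\Phi^2}.
\end{equation}
The numbers $\Phi_j=\Phi(j)$ satisfy $\Phi_{j+1}\ge2\Phi_j$. From now on,
$\Phi,\Phi',\dots$ denote the compositions of these functions with $\eta$. On
$\overline G\times\R$ we define
\[
\phi=\Phi-\Phi_4,\qquad W=e^\phi,\qquad V=q(\phi),\qquad
\Lambda=\sqrt\Phi\;b(\Phi).
\]
For fixed parameters, $W^{\pm1}$, $\Lambda^{\pm1}$ and $V$ are bounded. The
weight $W$ is nondecreasing in $t$, and $V=0$ where $\eta\le4$. All constants
$c,C,C_1,\dots$ below are independent of $\mu$ and $\tau$.

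\begin{lemma}
\label{lem:carleman}
There are $C_1,\mu_0,\tau_0$ such that, for $\mu\ge\mu_0$ and $\tau\ge\tau_0$,
\begin{equation}
\label{carleman}
\mu^2\|\Lambda v\|\le C_1\big\|W(P^*-V)(W^{-1}v)\big\|,
\qquad v\in C_c^\infty(\cO\times\R).
\end{equation}
Consequently, there is a bounded linear map $h\mapsto w$ on $L^2(\cO\times\R)$
such that
\begin{equation}
\label{inverse}
Pw=Vw+h\ \text{ in }\cO\times\R,\qquad
\|w/W\|\le C_1\mu^{-2}\,\|h/(\Lambda W)\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\be=a\nabla\eta$ and $\mathfrak a=\be\cdot\nabla\eta$. Both depend only on
$x$, and $\mathfrak a\ge c>0$ on $\cO$. Set
\[
\bX=\Phi'\be,\qquad \cX v=2\bX\cdot\nabla v+(\dv\bX)v,\qquad
U=\mathfrak a\,\Phi'^2+V,\qquad
\partial_\pm=\tfrac12(\partial^{\alpha*}\pm\partial^\alpha).
\]
The operators $\cX$ and $\partial_-$ are skew-symmetric. The operator
$\partial_+$ is symmetric and nonnegative, with symbol
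$\cos(\pi\alpha/2)|\sigma|^\alpha$. A direct computation gives
\[
W(P^*-V)W^{-1}=P_1+P_2+\mathcal R,\quad
P_1=\partial_++\cA-U,\quad P_2=\partial_-+\cX,\quad
\mathcal R=W[\partial^{\alpha*},W^{-1}].
\]
Define
\[
I(v)=\iint\frac{\Phi'^2}\Phi\big(\Phi'^2v^2+|\nabla v|^2\big)\,dx\,dt .
\]
By \eqref{gauge} and \eqref{Phi}, $I(v)\ge\mu^4\|\Lambda v\|^2$ and
$I(v)\ge\tau\|\Phi'v\|^2$.

(i) \emph{The term $\mathcal R$.} Since $\Phi$ is a convex increasing function
of $\eta$, we have for $s>0$
\begin{equation}
\label{increment}
0\le\Phi(x,t+s)-\Phi(x,t)\le C\min(1,s)\,\Phi'(x,t+s).
\end{equation}
The same bounds hold for $1-W(x,t)/W(x,t+s)$. By \eqref{comm},
\[
\mathcal Rv(t)=c_\alpha\int_0^\infty\Big(1-\frac{W(t)}{W(t+s)}\Big)
v(t+s)\,\frac{ds}{s^{1+\alpha}}
\]
if $\alpha<1$, and $\mathcal Rv=(\partial_t\phi)v$ if $\alpha=1$. Hence
\begin{equation}
\label{Rbound}
\|\mathcal Rv\|^2\le C\|\Phi'v\|^2\le C\tau^{-1}I(v).
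\end{equation}

(ii) \emph{A dyadic estimate.} Suppose that $v$ is supported in
$\Sigma=\{R\le\Phi\le4R\}$, where $R\ge\tau/4$. Put
\[
\lambda=\mu\,m(R),\qquad\kappa=\lambda/R\in[\mu,\lambda],\qquad
\|v\|_\lambda^2=\lambda^2\|v\|^2+\|\nabla v\|^2 .
\]
On $\Sigma$, the function $\Phi'$ is comparable to $\lambda$, $\Phi''$ is
comparable to $\kappa\lambda$, and $|\Phi'''|\le C\kappa^2\lambda$. Also, on
$\Sigma$,
\[
|V|\le CR\,b(R)\le C\lambda^2,\qquad
|q'(\phi)|\le Cb(R)\le C\mu^{-2}\kappa\lambda .
\]
The operator $\partial_-$ commutes with $\partial_++\cA$, so
\begin{equation}
\label{cross}
\langle P_1v,P_2v\rangle=\langle\cA v,\cX v\rangle-\langle Uv,\cX v\rangle
+\langle\partial_+v,\cX v\rangle-\langle Uv,\partial_-v\rangle .
\end{equation}
We integrate by parts, summing over repeated indices:
\begin{align*}
\langle\cA v,\cX v\rangle
&=\iint\Big(2a_{ij}(\partial_j\bX_k)\,\partial_iv\,\partial_kv
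-(\bX\cdot\nabla a_{ij})\,\partial_iv\,\partial_jv
+v\,a\nabla v\cdot\nabla\dv\bX\Big)\\
&\ge2\iint\Phi''(\be\cdot\nabla v)^2-C\lambda\|\nabla v\|^2
-C\kappa^2\lambda\|v\|\|\nabla v\|
\ \ge\ -C(\lambda+\kappa^2)\|v\|_\lambda^2 ,\\
-\langle Uv,\cX v\rangle
&=\iint(\bX\cdot\nabla U)v^2
=\iint\Big(2\mathfrak a^2\Phi'^2\Phi''+\Phi'^3\,\be\cdot\nabla\mathfrak a
+\mathfrak a\,\Phi'^2q'(\phi)\Big)v^2\\
&\ge c\kappa\lambda^3\|v\|^2-C(\lambda+\mu^{-2}\kappa\lambda)\|v\|_\lambda^2 .
\end{align*}
Since $\cX=\sum_k(\bX_k\partial_k+\partial_k\bX_k)$, the last two terms of
\eqref{cross} are commutators:
\[
\langle\partial_+v,\cX v\rangle=\sum_k\langle[\bX_k,\partial_+]v,\partial_kv\rangle,
\qquad
\langle Uv,\partial_-v\rangle=\tfrac12\langle[U,\partial_-]v,v\rangle .
\]
By \eqref{comm}, they involve only pairs of points $(x,t)$, $(x,t')$ of
$\Sigma$. The segment between two such points lies in $\Sigma$, because $\Phi$
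is monotone in $t$. Therefore
\[
\lambda|\bX(x,t)-\bX(x,t')|+|U(x,t)-U(x,t')|
\le C\kappa\lambda^2|\vartheta(t)-\vartheta(t')|
\le C\kappa\lambda^2\min(1,|t-t'|),
\]
and both terms are at most $C\kappa\|v\|_\lambda^2$ in absolute value.
Altogether,
\begin{equation}
\label{lower}
\|(P_1+P_2)v\|^2\ge\|P_1v\|^2+c\kappa\lambda^3\|v\|^2
-C(\mu^{-1}+R^{-1})\,\kappa\lambda\|v\|_\lambda^2 .
\end{equation}
Since $\partial_+\ge0$ and $|U|\le C\lambda^2$ on $\Sigma$, we have
$c\|\nabla v\|^2\le\|P_1v\|\|v\|+C\lambda^2\|v\|^2$. As $\kappa\le\lambda$,
this gives
\[
\kappa\lambda\|v\|_\lambda^2\le C\big(\|P_1v\|^2+\kappa\lambda^3\|v\|^2\big).
\]
For large $\mu$ and $\tau$, the last term of \eqref{lower} is thus absorbed,
and
\begin{equation}
\label{dyadic}
I(v)\le C\kappa\lambda\|v\|_\lambda^2\le C\|(P_1+P_2)v\|^2 .
\end{equation}

(iii) \emph{Summation.} Now let $v\in C_c^\infty(\cO\times\R)$ be arbitrary.
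Choose $\psi\in C_c^\infty(0,2)$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)^2=1$,
and put $\psi_j=\psi(\log_2\Phi-j)$. Each point lies in the support of at most
two of these functions. By \eqref{Phi},
\[
\big|[\cA+\cX,\psi_j]v\big|\le C\,\frac{\Phi'}\Phi\big(|\nabla v|+\Phi'|v|\big).
\]
The vector $(\psi_j)_j\in\ell^2$ is a Lipschitz function of $\Phi$. Thus
\eqref{comm} and \eqref{increment} give
$\sum_j\|[\partial^{\alpha*},\psi_j]v\|^2\le C\|\Phi'v\|^2$. Note that
$P_1+P_2=\partial^{\alpha*}+\cA+\cX-U$ and $\sum_j\psi_j\nabla\psi_j=0$.
Applying \eqref{dyadic} to each $\psi_jv$, we obtain
\[
I(v)\le\sum_jI(\psi_jv)\le C\|(P_1+P_2)v\|^2+C\tau^{-1}I(v).
\]
Together with \eqref{Rbound}, this proves \eqref{carleman} for large $\tau$.

(iv) \emph{Duality.} Write $\mathcal L=W(P^*-V)W^{-1}$. By \eqref{carleman},
$\mathcal Lv\mapsto\langle h/W,v\rangle$ is a well defined functional on
$\mathcal L(C_c^\infty(\cO\times\R))$, of norm at most
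$C_1\mu^{-2}\|h/(\Lambda W)\|$. Let $w/W$ be its Riesz representative in the
$L^2$ closure of that space. Then $w$ depends linearly on $h$ and satisfies
\eqref{inverse}.
\end{proof}

The next lemma shows that, after the potential $V$ is subtracted, the
nonlinearity is small enough for \eqref{inverse} to absorb it.

\begin{lemma}
\label{lem:remainder}
Given $M>0$, there is $C$ such that the following holds for all large $\tau$,
at every point of $G\times(0,T)$. If the real numbers $\bar y,r,d$ satisfy
$|\bar y|\le M$, $|r|\le We^{\sqrt\Phi}$ and $|d|\le\min(1,W)$, then
\[
|f(\bar y+r+d)-f(\bar y)-Vr|\le C\Lambda\,(|r|+W).
\]
\end{lemma}

\begin{proof}
If $|r|+W\le1$, then $V=0$, and the claim follows from $(H_1)$ because
$\Lambda\ge1$.

Assume that $|r|+W>1$. Put $\rho=\bar y+r+d$, $s=\log^+|\rho|$ and
$\phi_+=\max(\phi,0)$. Then $1+|\rho|\le C(|r|+W)$. Moreover,
$|\rho|\le(M+2)e^{\phi_++\sqrt\Phi}$, so
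$s\le\phi_++2\sqrt\Phi\le3\Phi$ for large $\tau$. Since $V=q(\phi_+)$, the
quantity to be estimated is
\[
\big(f(\rho)-\rho\,q(s)\big)+\rho\big(q(s)-q(\phi_+)\big)+V(\bar y+d)-f(\bar y).
\]
By $(H_1)$ and $(H_2)$, the first and last terms are bounded by
$C\Lambda(1+|\rho|)$. On $[0,3\Phi]$ we have $|q'|\le Cb(\Phi)$. Hence
$|V|\le Cb(\Phi)\phi_+\le Cb(\Phi)W$, which bounds the third term.

The second term is at most $Cb(\Phi)|\rho|\,|s-\phi_+|$. If $s\ge\phi_+$, then
$|\rho|\,|s-\phi_+|\le2\sqrt\Phi\,|\rho|$. If $s<\phi_+$, then $|\rho|<W$ and
$|\rho|\,|s-\phi_+|\le|\rho|\log(W/|\rho|)\le W$. In both cases the required
bound follows.
\end{proof}

We can now move a source into the actuator. The parameter $\xi$ will serve to
impose the exact constraints.

\begin{proposition}
\label{prop:move}
Assume $(H_1)$ and $(H_2)$, and fix the data \eqref{data}. Let $\Xi\subset\R^J$
be a closed ball, possibly reduced to a point. Let $\xi\mapsto g_\xi$ be
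continuous from $\Xi$ to $L^\infty(Q)$, and suppose that each $g_\xi$ vanishes
outside $K\times[t_0,T]$ and that each $y[g_\xi]$ exists. Let $\varepsilon>0$,
and let $\Theta:\Xi\times\{d\in\cY:\|d\|_{\cY}\le\varepsilon\}\to\Xi$ be
continuous. Then there are $\xi\in\Xi$, $d\in\cY_0$ and $u\in\cU$ such that
$y_u$ exists and
\[
\|d\|_{\cY}\le\varepsilon,\qquad\xi=\Theta(\xi,d),\qquad
y_u=y[g_\xi]+d\ \text{ on }(\overline\Omega\setminus G)\times[0,T].
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:mild}(iv), $\xi\mapsto y[g_\xi]\in\cY$ is continuous. Let $M$
bound $|y[g_\xi]|$ and $|g_\xi|$ for all $\xi$, and put
\[
N_\xi(r)=f(y[g_\xi]+r)-f(y[g_\xi]).
\]
Choose smooth functions $\zeta$ and $\chi_0$ with values in $[0,1]$, such that
$\zeta=0$ near $\overline{B_0}$, $\zeta=1$ near $\R^n\setminus B$, $\chi_0=0$
on $(-\infty,1]$ and $\chi_0=1$ on $[2,\infty)$. Put
$\chi=\zeta(x)\chi_0(\eta)$. This function vanishes for $t\le t_0/2$ and for
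$x$ outside a compact set $\cO'\subset\cO$; we extend it by zero. Define
\[
E=\{(x,t)\in(G\setminus B)\times(0,T):\ \eta\ge2\},\qquad
E'=E\cap\{\eta\ge3\},\qquad \delta=e^{\Phi_3-\Phi_4}\le e^{-\tau}.
\]
Then $\chi=1$ on $E$ and $W\ge\delta$ on $E'$. We take $\tau$ so large that
$\delta\le\varepsilon$. We look for the state in the form
\[
y=y[g_\xi]+\chi w+d .
\]
The term $w$, which may be large, is given by Lemma~\ref{lem:carleman}. The
small term $d$ is computed forward in time and corrects the cutoff errors.

(i) \emph{The fixed point problem.} Let $C_2$ be the norm of
$\cS:L^\infty(Q)\to\cY$. Consider the closed bounded convex set
\[
\mathcal C=\big\{(h,k,\xi)\in L^2(E)\times L^2(Q)\times\Xi:\
\|h/(\Lambda W)\|\le\mu^2/C_1,\ \ |k|\le\delta/C_2\big\}.
\]
Given an element of $\mathcal C$, extend $h$ by zero, let $w$ be given by
\eqref{inverse}, and put $d=\cS k$. Then
\begin{equation}
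\label{apriori}
\|w/W\|\le1,\qquad\|d\|_{\cY}\le\delta .
\end{equation}
Let $\hat w$ be $w$ truncated at the levels $\pm We^{\sqrt\Phi}$. Define
\begin{align*}
h^+&=\one_E\big(N_\xi(\hat w+\one_{E'}d)-V\hat w-g_\xi\big),\\
\tilde k&=\one_{\Omega\setminus B}\big(N_\xi(\chi\hat w+d)
-\one_EN_\xi(\hat w+\one_{E'}d)-[P,\chi]w\big).
\end{align*}
Let $k^+$ be $\tilde k$ truncated at $\pm\delta/C_2$, and let
$\xi^+=\Theta(\xi,d)$.

Since $W\ge1$ on $K\times[t_0,T]$, we have $|g_\xi|\le MW$. Thus
Lemma~\ref{lem:remainder} gives
\begin{equation}
\label{hplus}
|h^+|\le C_3\Lambda(|w|+W)\one_E,\qquad\text{so}\qquad
\|h^+/(\Lambda W)\|\le C_3(1+|Q|^{1/2}).
\end{equation}
We fix $\mu\ge\mu_0$ with $\mu^2\ge C_1C_3(1+|Q|^{1/2})$. For every large
$\tau$, the map $(h,k,\xi)\mapsto(h^+,k^+,\xi^+)$ then sends $\mathcal C$ into
itself.

By Lemma~\ref{lem:local}(i) and Rellich's theorem, $h\mapsto(w,\nabla w)$ is
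compact with values in $L^2(\cO'\times(-R,T))$, for each $R$. The part $s>R$ of
the integral \eqref{comm} has operator norm $O(R^{-\alpha})$. Hence
$h\mapsto[P,\chi]w\in L^2(Q)$ is compact. So is $k\mapsto d\in L^2(Q)$, by
Lemma~\ref{lem:mild}(i). The functions $h^+$ and $k^+$ are uniformly bounded,
and by dominated convergence they depend continuously in $L^2$ on
$(w|_{\cO'\times(0,T)},[P,\chi]w,d,\xi)$. Finally, on bounded subsets of
$L^\infty(Q)$, convergence in $L^2$ implies convergence in $L^p$. Thus
$d\in\cY$ and $\xi^+$ depend continuously on $(k,\xi)$. By Schauder's theorem
there is a fixed point $(h,k,\xi)$. We show next that neither truncation is
active when $\tau$ is large.

(ii) \emph{The first truncation.} We claim that
\begin{equation}
\label{pointwise}
|w|+|\nabla w|\le We^{\sqrt\Phi}\qquad\text{a.e. in }\cO'\times\R .
\end{equation}
By \eqref{inverse}, \eqref{hplus} and the polynomial growth of $b$, $m$ and
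$q$, there is $N_1$ such that, for large $\tau$,
\[
|Pw|\le\Phi^{N_1}\big(|w|+W\one_{(0,T)}\big)\ \text{ in }\cO\times\R,
\qquad m(s)\le s^{N_1}\ \text{ for }s\ge\tau .
\]
Fix $(x_*,t_*)\in\cO'\times\R$, mark the values at this point by a star, and
put $\rho=(\Phi_*+1)^{-N_1-1}$. For large $\tau$ we have
$B_{2\rho}(x_*)\subset\cO$. On $Z=B_{2\rho}(x_*)\times(-\infty,t_*+\rho)$ we
have $\eta\le\eta_*+C\rho$, since $\vartheta$ is nondecreasing. On the other
hand, for $\Phi$ to grow from $\Phi_*$ to $\Phi_*+1$, the variable $\eta$ must
increase by at least
\[
\frac1{\mu\,m(\Phi_*+1)}\ge\frac{\tau\rho}\mu .
\]
So, if $\tau\ge C\mu$, then $\Phi\le\Phi_*+1$ and $W\le eW_*$ on $Z$. In
particular, $\|w\|_{L^2(Z)}\le eW_*$ by \eqref{apriori}.
Lemma~\ref{lem:local}(ii) now gives
\[
|w|+|\nabla w|\le C(\Phi_*+1)^{N(N_1+1)}W_*\le\tfrac12W_*e^{\sqrt{\Phi_*}}
\]
almost everywhere near $(x_*,t_*)$. The last inequality holds for large $\tau$,
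uniformly in the point, because $\Phi_*\ge\tau$. Since $W$ and $\Phi$ are
continuous, \eqref{pointwise} follows. Hence $\hat w=w$ on $\cO'\times\R$,
which contains $E$ and the support of $\chi$.

(iii) \emph{The second truncation.} From \eqref{pointwise} and
$\Phi_{j+1}\ge2\Phi_j$ we obtain, on $\cO'\times\R$,
\[
|w|\le1\ \text{ where }\eta\le3,\qquad
|w|+|\nabla w|\le\delta e^{-\tau/2}\ \text{ where }\eta\le2 .
\]
Let $x\notin B$. The derivatives of $\chi$ at $(x,t)$ vanish unless
$\eta(x,t)\le2$. Also, $\chi(x,t)\ne\chi(x,t-s)$ with $s>0$ implies
$\eta(x,t-s)\le2$. Thus \eqref{comm} gives
$|[P,\chi]w|\le C\delta e^{-\tau/2}$ outside $B$.

Let $L$ be a Lipschitz constant of $f$ on $[-M-2,M+2]$. The two nonlinear terms
of $\tilde k$ cancel on $E'$. Their difference is at most $L|d|$ on
$E\setminus E'$, and at most $L(|d|+\delta e^{-\tau/2})$ on the rest of
$(\Omega\setminus B)\times(0,T)$. Therefore
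\[
|k|\le|\tilde k|\le L|d|+C\delta e^{-\tau/2}.
\]
Since $d=\cS k$, Lemma~\ref{lem:mild}(i) and the singular Gronwall inequality
give $|d|\le C\delta e^{-\tau/2}$. It follows that
$|\tilde k|\le C\delta e^{-\tau/2}\le\delta/C_2$ for large $\tau$, and so
$k=\tilde k$.

(iv) \emph{The control.} By Lemmas~\ref{lem:local}(i) and \ref{lem:mild}(ii),
$\chi w=\cS(P(\chi w))$. By \eqref{pointwise}, the function
$P(\chi w)=\chi(Vw+h)+[P,\chi]w$ is bounded on $Q$. Hence
$y=y[g_\xi]+\chi w+d$ belongs to $\cY$, and
\[
y=\cH(\cdot)y_0+\cS F,\qquad F=f(y[g_\xi])+g_\xi+P(\chi w)+k\in L^\infty(Q).
\]
In $(\Omega\setminus B)\times(0,T)$, the functions $\chi V$, $h$ and $g_\xi$
vanish outside $E$. There, the identity $h=h^+$ gives
\[
P(\chi w)=\one_EN_\xi(w+\one_{E'}d)-g_\xi+[P,\chi]w .
\]
Adding $k=\tilde k$, we find $F=f(y[g_\xi])+N_\xi(\chi w+d)=f(y)$ outside $B$.
Thus $u=F-f(y)$ is bounded, vanishes for $x\notin B$, and satisfies $y=y_u$.
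Since $\chi=0$ outside $G$, the proposition follows.
\end{proof}

A first consequence concerns interior regions. What can be achieved in a region
by acting on a connected set disjoint from it can be achieved approximately
from any open part of that set.

\begin{theorem}
\label{thm:regional}
Assume $(H_1)$ and $(H_2)$. Let $G_0\subseteq\Omega$ be a connected open set
that meets $D$, and let $\omega_c\subseteq\Omega\setminus G_0$ be open. Suppose
that $g\in L^\infty(Q)$ vanishes for $x\notin G_0$ and that $y[g]$ exists.
Then, for every $\varepsilon>0$, there is $u\in\cU$ such that $y_u$ exists and
\[
\max_{0\le t\le T}\|y_u(t)-y[g](t)\|_{C(\overline{\omega_c})\cap H^1(\omega_c)}
\le\varepsilon .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mild}(iv), there are a compact set $K\subset G_0$ and $t_0>0$
such that $g_0=\one_{K\times[t_0,T]}\,g$ satisfies
$\|y[g_0]-y[g]\|_{\cY}\le\varepsilon/2$. Choose balls
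$B_0\Subset B\Subset G_0\cap D$ and a smooth connected open set $G\Subset G_0$
that contains $K\cup\overline B$. Then apply Proposition~\ref{prop:move} with
$\Xi=\{0\}$ and with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

We come to the main result. It exploits the fact that a thin layer along the
boundary has small measure, so that a bounded source can be removed from it at
little cost.

\begin{theorem}
\label{thm:main}
Assume $(H_1)$ and $(H_2)$. Let $z\in\cZ$ satisfy $z(0)=\gamma_0y_0$, let
$\ell_1,\dots,\ell_J$ be continuous linear functionals on $\cZ$, and let
$\varepsilon>0$. Then there is $u\in\cU$ such that the mild solution $y_u$ of
\eqref{sys} exists on $[0,T]$ and satisfies
\[
\max_{0\le t\le T}\Big(\|\gamma_0y_u(t)-z(t)\|_{C(\partial\Omega)}
+\|\gamma_0y_u(t)-z(t)\|_{H^{1/2}(\partial\Omega)}\Big)\le\varepsilon
\]
and
\[
\ell_j(\gamma_0y_u)=\ell_j(z),\qquad j=1,\dots,J .
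\]
\end{theorem}

\begin{proof}
(i) \emph{Sources on the whole domain.} Using the right inverse of $\gamma_0$,
choose $Z\in\cY$ with $Z(0)=y_0$ and $\gamma_0Z=z$. Put
$\ell=(\ell_j\circ\gamma_0)_j:\cY\to\R^J$. Every solution satisfies
$y_u-Z\in\cY_0$. We may therefore discard redundant functionals and assume that
$\ell(\cY_0)=\R^J$, where $J=0$ is allowed.

By Lemma~\ref{lem:mild}(iii), there are $h_1,\dots,h_J\in L^\infty(Q)$ such
that the vectors $\ell(\cS h_j)$ form the standard basis of $\R^J$. Approximate
$Z-\cH(\cdot)y_0$ by the same lemma, and correct the result by a small
combination of the $\cS h_j$. This yields $h_0\in L^\infty(Q)$ and a ball
$\Xi=\{|\xi|\le r\}$, $r>0$, such that the functions
\[
Z_\xi=\cH(\cdot)y_0+\cS\Big(h_0+\sum_j\xi_jh_j\Big),\qquad\xi\in\Xi,
\]
satisfy $\|Z_\xi-Z\|_{\cY}\le\varepsilon$ and $\ell(Z_\xi)=\ell(Z)+\xi$. We
have $Z_\xi=y[g^0_\xi]$, where
\[
g_\xi^0=h_0+\sum_j\xi_jh_j-f(Z_\xi)
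\]
depends continuously on $\xi$ in $L^\infty(Q)$.

(ii) \emph{Compactly supported sources.} Fix $\varepsilon'\in(0,\varepsilon]$
with $2\|\ell\|\varepsilon'\le r$, where $\|\ell\|$ is the operator norm. For a
compact set $K\subset\Omega$ and $t_0>0$, put
$g_\xi=\one_{K\times[t_0,T]}\,g^0_\xi$. As $|\Omega\setminus K|+t_0\to0$, we
have $g_\xi-g^0_\xi\to0$ in $L^p(Q)$, uniformly in $\xi$. The set
$\{g_\xi^0:\xi\in\Xi\}$ is compact. By Lemma~\ref{lem:mild}(iv), we can thus
fix $K$ and $t_0$ such that every $y[g_\xi]$ exists and
\[
\|y[g_\xi]-Z_\xi\|_{\cY}\le\varepsilon',\qquad\xi\in\Xi .
\]

(iii) \emph{Sources in $D$.} Since $\Omega$ is connected, $K$ and $t_0$ can be
completed to data as in \eqref{data}. The map
\[
\Theta(\xi,d)=\ell\big(Z_\xi-y[g_\xi]-d\big)
\]
is continuous and takes values in $\Xi$ when $\|d\|_{\cY}\le\varepsilon'$. Let
$\xi$, $d$ and $u$ be given by Proposition~\ref{prop:move}, applied with
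$\varepsilon'$. Then $y_u=y[g_\xi]+d$ near $\partial\Omega$. Consequently,
\[
\ell(y_u)=\ell(Z_\xi)-\Theta(\xi,d)=\ell(Z_\xi)-\xi=\ell(Z),\qquad
\|\gamma_0y_u-z\|_{\cZ}\le3\varepsilon\|\gamma_0\|_{\mathcal L(\cY,\cZ)} .
\]
Since $\varepsilon$ is arbitrary, this proves the theorem.
\end{proof}

For example, the functionals $\ell_j$ may be the values at finitely many points
of $\partial\Omega\times(0,T]$. Looking only at the final time, we obtain the
following statement.

\begin{corollary}
\label{cor:B}
Under $(H_1)$ and $(H_2)$, system \eqref{sys} is approximately
$\cB$-controllable on every $\varGamma\subseteq\partial\Omega$, for all
$\alpha\in(0,1]$, $T>0$ and $y_0\in Y$, and for every nonempty open set
$D\subseteq\Omega$.
\end{corollary}

\begin{proof}
Traces of functions $y_1\in C^\infty(\overline\Omega)$ are dense in
$H^{1/2}(\varGamma)$. Apply Theorem~\ref{thm:main} to
$z(t)=\gamma_0\big(y_0+\frac tT(y_1-y_0)\big)$.
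\end{proof}

We finish this section by comparing with \cite{TET}, first for a remote
actuator and then for one that covers the region.

\begin{remark}
\label{rem:range}
For the operator $A$ considered here, and square integrable controls supported
in $D$, condition \eqref{range} fails whenever the open set $\omega_c$ is not
contained in $\overline D$. To see this, take a ball
$B'\Subset\omega_c\setminus\overline D$. Gaussian bounds \cite{Ouh} and
interior parabolic regularity give
$\|\cT(s)\one_D\|_{L^2\to H^4(B')}\le Cs^{1/\alpha}$ for all $s>0$. Hence
$\|\cE(t)\one_D\|_{L^2\to H^4(B')}\le Ct^\alpha$, and restriction to $B'$ is
bounded from $\operatorname{Im}H^\alpha_{\omega_c}$, normed by the cost of the
control, to $H^4(B')$. So \eqref{range} would imply $(\cS h)(T)\in H^4(B')$ for
every $h\in L^\infty(0,T;H^1(\Omega))$. Now take $v_0\in H^3\setminus H^4$ with
compact support in $B'$, and $c\in C_c^\infty(0,\infty)$ with $c(T)=1$. For
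$h=P(cv_0)$, Lemma~\ref{lem:mild}(ii) gives $(\cS h)(T)=v_0$, a contradiction.
\end{remark}

\begin{remark}
\label{rem:exact}
Assume $(H_1)$ and $(H_2)$. Suppose that $\partial\Omega$ is smooth and that
$D\supseteq\Omega\cap\mathcal N$, where $\mathcal N$ is an open neighbourhood
of $\overline{\omega_c}$. Then, for every $h\in L^\infty(Q)$, of any size, the
linear trajectory $Z=\cH(\cdot)y_0+\cS h$ is reproduced \emph{exactly} in
$\omega_c\times[0,T]$ by some $y_u$.

Indeed, Theorem~\ref{thm:main} provides a controlled solution $y$ on $[0,T]$.
Write $v=Z-y=\cS h'$ with $h'$ bounded. On a smooth domain,
$\|\nabla\cT(s)\|_{L^\infty\to L^\infty}\le C(1+s^{-1/2})$
\cite[Section 3.1]{Lun}, so $\nabla v$ is bounded. Choose
$\zeta\in C_c^\infty(\mathcal N)$ with $\zeta=1$ on $\omega_c$ and
$\partial\zeta/\partial\nu_{\cA}=0$ on $\partial\Omega$. Multiplication by
$\zeta$ preserves $D(A)$, and the Laplace transform gives
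$\zeta v=\cS(\zeta h'+[\cA,\zeta]v)$. Thus $y+\zeta v$ solves \eqref{sys} with
a bounded control supported in $D$, and it equals $Z$ in $\omega_c$.
\end{remark}

%======================================================================
\section{Optimality and Examples}
\label{sec4}

The divergence condition in $(H_2)$ cannot be removed. The obstruction is the
universal bound of Keller and Osserman \cite{Kel,Oss}, whose role in parabolic
control is well known; see, e.g., \cite{FCZ,P2}. We give the proof for the
Caputo system.

\begin{proposition}
\label{prop:KO}
Assume $(H_1)$. Suppose that $f(x,t,r)\le-F(r)$ for $r\ge r_0>0$, where $F$ is
positive, continuous and nondecreasing, and
$\int_{r_0}^\infty dr/\sqrt{rF(r)}<\infty$. Suppose also that there is
$\zeta\in C^2(\R^n;[0,1])$ with $\zeta=0$ on $D$, $\zeta=1$ on $\varGamma$, and
$\partial\zeta/\partial\nu_{\cA}=0$ a.e.\ on $\partial\Omega$; this is always
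the case if $D\Subset\Omega$. Then $y_u\le C$ on $\varGamma\times[0,T]$
whenever $y_u$ exists, with $C$ independent of $u\in\cU$. In particular,
\eqref{sys} is not approximately $\cB$-controllable on $\varGamma$.
\end{proposition}

\begin{proof}
(i) \emph{A barrier.} Put $F_1(r)=\int_{r_0}^rF$, so that
$F_1(r)\le rF(r)\le F_1(2r)$. We have $F(r)/r\to\infty$, because
$\frac12\sqrt{r/F(r)}\le\int_{r/2}^rd\rho/\sqrt{\rho F(\rho)}\to0$. For small
$s>0$, define $\Psi(s)$ by $\int_{\Psi(s)}^\infty F_1^{-1/2}=s$. Then $\Psi$ is
decreasing, $\Psi(0^+)=\infty$, and, for small $s$,
\[
|\Psi'|=F_1(\Psi)^{1/2}\le F(\Psi),\qquad\Psi''=\tfrac12F(\Psi).
\]
We can thus fix $\varepsilon>0$ such that, for every
$\varepsilon'\in(0,\varepsilon]$, the function
$\bar v=\Psi(\varepsilon\zeta+\varepsilon')\in D(A)$ satisfies
\[
\bar v\ge\max(r_0,\|y_0\|_\infty),\qquad
|\cA\bar v|\le C\varepsilon F(\bar v)\le F(\bar v).
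\]

(ii) \emph{Comparison.} Given $u$, choose $\varepsilon'$ with
$\Psi(\varepsilon')>\|y_u\|_\infty$, and put $v=y_u-\bar v$. Then
\[
v=\cH(\cdot)v(0)+\cS h,\qquad v(0)\le0,\qquad
h=f(y_u)+\one_Du-\cA\bar v\in L^\infty(Q).
\]
Where $v>0$ we have $x\notin D$, and hence $h\le-F(y_u)+F(\bar v)\le0$.

Suppose that $M=\max v>0$, and take $\sigma>\|h\|_\infty/M$. Then
$h+\sigma v\le\sigma M$ a.e.\ in $Q$. Let $\cH^\sigma$ and $\cS^\sigma$ be the
positive operators associated with $A+\sigma$, and let $E_\alpha$ be the
Mittag-Leffler function. By the Laplace transform,
\[
v=\cH^\sigma(\cdot)v(0)+\cS^\sigma(h+\sigma v)\le\sigma M\,\cS^\sigma1
=M\big(1-E_\alpha(-\sigma t^\alpha)\big)<M,
\]
which is a contradiction. Hence $y_u\le\bar v\le\Psi(\varepsilon)$ on
$\varGamma$. Constant targets larger than $\Psi(\varepsilon)$ therefore cannot
be approximated, even in $L^2(\varGamma)$.
\end{proof}

\begin{corollary}
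\label{cor:iff}
Let $D\Subset\Omega$. Let $f=f(r)$ be locally Lipschitz, with
$f(r)=-r\,q_0(\log|r|)$ for $|r|\ge e$. Suppose that $q_0\in C^1([1,\infty))$
is positive, and that $q_0'$ is positive, nondecreasing and satisfies
$q_0'(2s)\le Cq_0'(s)$. Then \eqref{sys} is approximately $\cB$-controllable on
$\varGamma$ if and only if
\[
\int_e^\infty\frac{dr}{\sqrt{r\,|f(r)|}}=\infty .
\]
The criterion does not depend on $\alpha$, $T$, $y_0$, $D$ or $\varGamma$.
\end{corollary}

\begin{proof}
The integral equals $\int_1^\infty q_0^{-1/2}ds$. If it converges, apply
Proposition~\ref{prop:KO}. Suppose that it diverges. For $s\ge2$ we have
$q_0(s)\ge\frac s2q_0'(\frac s2)\ge c\,s\,q_0'(s)$. Hence $(H_2)$ holds with
$q=-q_0$ and $b=q_0'$, and Corollary~\ref{cor:B} applies.
\end{proof}

\begin{example}
Take the configuration of the first example of \cite{TET}:
\begin{gather*}
\Omega=(0,1)^2,\qquad\cA=-\Delta,\qquad\alpha=0.3,\qquad T=3,\\
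D=(0,0.2)\times(0.2,0.4),\qquad\varGamma=\{0\}\times(0,0.1).
\end{gather*}
Proposition~\ref{prop:KO} is available with a function $\zeta=\zeta(x_2)$ that
equals $1$ for $x_2\le0.1$ and $0$ for $x_2\ge0.2$. For
$f(r)=-r\log^\beta(2+|r|)$ with $\beta\ge0$, the system is therefore
approximately $\cB$-controllable on $\varGamma$ exactly when $\beta\le2$. For
the nonlinearity $f(r)=r^2$ used in \cite{TET}, the proposition applies to
$-y_u$. All reachable traces on $\varGamma$ are then bounded below by one
constant, so some restriction on the target is unavoidable in that example.
\end{example}

\begin{example}
Let $D\Subset\Omega$, and take $q_0(s)=s^2\log^\beta(e+s)$, $\beta\ge0$, in
Corollary~\ref{cor:iff}. The absorption then grows like
$|r|(\log|r|)^2(\log\log|r|)^\beta$, and approximate $\cB$-controllability
holds exactly when $\beta\le2$. For $\beta\le2$, Theorem~\ref{thm:main} also
applies to the source term $-f$. In that case the existence of $y_u$ is a real
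part of the conclusion: for $\alpha=1$, uncontrolled solutions with large
constant initial data blow up before time $T$.
\end{example}

%======================================================================
\section{Conclusion}
\label{sec5}

Under $(H_1)$ and $(H_2)$, a bounded control on an arbitrary nonempty open set
can prescribe the whole boundary history of the Caputo system \eqref{sys}, with
any accuracy and with finitely many exact constraints. No smallness of the data
and no hypothesis on the linear reachable space are needed. For the absorption
terms of Corollary~\ref{cor:iff} and interior actuators, the Keller--Osserman
integral decides approximate boundary regional controllability, for every
$\alpha\in(0,1]$.

Three questions are left open. The first is whether the structure in $(H_2)$
can be replaced, for $f=f(r)$, by the bound $f(r)=O(|r|\log^2|r|)$ alone. The
second is the threshold for source terms, which Proposition~\ref{prop:KO} does
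not determine. The third is whether global results hold with a fixed finite
number of zonal or pointwise actuators.

%======================================================================
\end{document}
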